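\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{open}[theorem]{Open Problem}
\newcommand{\paradot}[1]{\medskip\noindent{\bf\boldmath #1.}}
\newcommand{\qed}{\hfill$\blacksquare$}
\newcommand{\X}{\mathcal X}
\newcommand{\N}{\mathcal N}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Lap}{\mathrm{Lap}}

\begin{document}
\title{\bf The Least Regret of\\ Offline to Online Conversion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Every offline estimator can be turned into an online predictor with logarithmic extra regret. We ask how much regret a \emph{given} estimator forces, and answer this for the combinatorial estimators behind the Good-Turing rule and Ristad's law. For the former, the least worst-case regret over strings of length at most $N$ on $d$ symbols is $\ln\min\{N^{3/4},\sqrt{Nd},d^2/\sqrt{\ln d}\}+O(1)$, uniformly in $N$ and $d$. For $d>N$ it is $\frac34\ln N-1.11...+o(1)$, and an explicit conversion attains this. For Ristad's estimator it is $\ln\ln\min\{N,d\}+O(1)$. The main step is to determine how precisely the ties among symbol counts reveal the length for which the estimator was designed.
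\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

An offline estimator consists of one distribution $q_n$ for each string length $n$. Sequential prediction and arithmetic coding need a single distribution $\tilde q$ on infinite sequences. Hutter \cite{Hut14} studied the passage from the one to the other, and measured its quality by the regret $R_n=\max_{x_{1:n}}\ln(q_n/\tilde q)$.

His central example is the triple uniform estimator, under which all frequency-of-frequency vectors are equally likely. Normalizing it step by step gives essentially the Good-Turing rule \cite{Goo53}, at the price of linear regret. A mixture over lengths \cite{San06,Hut14} has regret at most $2\ln(n+2)$, as it has for every estimator. Neither fact tells us how far the triple uniform estimator itself is from being online. Could a better conversion have bounded regret? If not, what obstructs it, and what is the role of the alphabet size?

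Dependence on the horizon has been studied mainly for minimax strategies. Bartlett et al.\ \cite{BGH13} determine when it is absent in one-dimensional exponential families, Watanabe and Roos \cite{WR15} show that it cannot be removed asymptotically for the multinomial model, and Luo and Schapire \cite{LS14} consider expert games. The triple uniform distribution also underlies the pattern codes of \cite{OSZ04}. That line of work competes with i.i.d.\ sources, for which the regret is $\tilde\Theta(n^{1/3})$ even offline \cite{ADJ13}, so it does not isolate the cost of conversion. We know of no earlier lower bound on this cost for the estimators considered here.

\paradot{Contributions \& contents}
We define the least conversion regret in Section~\ref{sec:form}. Section~\ref{sec:conv} expresses it by a standard stopping argument and gives an explicit conversion, the residual mixture.

Section~\ref{sec:ex} contains the results. For Ristad's estimator the least regret is doubly logarithmic, exponentially below the bound $2\ln n$ of \cite{Hut14}. For the triple uniform estimator we find it to within an absolute constant for all lengths and alphabets. It passes through three regimes. For large alphabets we also find the constant.

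The proofs for the triple uniform estimator are in Section~\ref{sec:proofs} and Appendix~\ref{app:const}. The lower bounds hold for all predictors, and the upper bounds make no claim about running time. Section~\ref{sec:open} lists open problems.

\section{Problem Formulation}\label{sec:form}

Let $\X=\{1,...,d\}$ with $d\ge2$. We write $x_{1:n}=x_1...x_n$, $\epsilon$ for the empty string, and $[A]$ for the indicator of $A$. Positive constants $c,C$ may change from line to line. They, and the constants in $O()$ and $\asymp$, are absolute unless stated otherwise.

\paradot{Offline and online}
An offline estimator is a sequence of probability mass functions $q_n$ on $\X^n$, $n\ge0$, with expectations $\E_n$. An online estimator is a function $\tilde q:\X^*\to[0,1]$ with $\tilde q(\epsilon)=1$ and $\sum_a\tilde q(xa)=\tilde q(x)$. A measure $\rho$ on $\X^s$ defines a function $\bar\rho$ on $\X^*$, by marginalization for shorter strings and by uniform continuation for longer ones.

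\paradot{Least regret}
For $1\le N\le\infty$ let
\[
 R_n(\tilde q):=\max_{x\in\X^n}\ln\frac{q_n(x)}{\tilde q(x)},\qquad
 R_N^*:=\inf_{\tilde q}\sup_{n\le N}R_n(\tilde q),\qquad V_N:=e^{R_N^*},
\]
where strings with $q_n(x)=0$ are ignored.

\paradot{One-step inconsistency}
For $x\in\X^n$ define
\[
 \N(x):=\frac{\bar q_{n+1}(x)}{q_n(x)},\qquad
 \rho_n(x):=(q_n(x)-\bar q_{n+1}(x))_+,\qquad \delta_n:=\sum_x\rho_n(x).
\]
Here $\N$ is the normalizer of \cite{Hut14}. If $q_n>0$, as in Section~\ref{sec:ex}, then $\E_n\N=1$ and $\delta_n=\frac12\E_n|\N-1|\le\sigma_n$, where $\sigma_n^2$ is the variance of $\N$ under $q_n$.

\section{Conversion Methods}\label{sec:conv}

The regret of naive normalization accumulates the worst-case values of $\ln\N$. The mixture over lengths ignores $\N$ and pays for a full copy of each $q_n$. It is enough to pay for the part of $q_n$ that $q_{n+1}$ fails to cover. For finite $N$ this gives the \emph{residual mixture}
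\[
 \tilde q^{\rm res}:=\frac{\bar q_N+\sum_{n<N}\bar\rho_n}{1+\sum_{n<N}\delta_n}.
\]
The next theorem collects our general tools. Part (i) is the Snell envelope \cite{Sne52}, which is used in a similar way in anytime-valid testing \cite{RRLK20}.

\begin{theorem}[General conversions]\label{thm:gen}
For every offline estimator:
\begin{itemize}
\item[(i)] $V_N=\sup_P\sum_{x\in P}q_{|x|}(x)$, where $P$ ranges over the finite prefix-free sets of strings of length at most $N$. The infimum in $R_N^*$ is attained, and $V_\infty=\sup_{N<\infty}V_N$.
\item[(ii)] $R_n(\tilde q^{\rm res})\le\ln(1+\sum_{t<N}\delta_t)$ for all $n\le N$.
\item[(iii)] A single $\tilde q$ has $R_n(\tilde q)\le R_n^*+2\ln(R_n^*+3)+1$ for all $n$.
\end{itemize}
\end{theorem}

\paradot{Proof}
(i) The inequality $\ge$ follows from $\sum_{x\in P}\tilde q(x)\le1$. For the converse, let $M(x)$ be the supremum restricted to sets of strings beginning with $x$, and assume $M(\epsilon)<\infty$. For $|x|\le N$ we have $M(x)\ge q_{|x|}(x)$ and $M(x)\ge\sum_aM(xa)$. Predict $a$ after $x$ in proportion to $M(xa)$, and arbitrarily if these all vanish. By induction $\tilde q(x)\ge M(x)/M(\epsilon)$.

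(ii) Iterating $q_t\le\rho_t+\bar q_{t+1}$ gives $q_n\le\bar q_N+\sum_{n\le t<N}\bar\rho_t$ on $\X^n$.

(iii) For $j=0,1,...$ take an optimal predictor for the horizon $\sup\{N:R_N^*\le j\}$. Mix these with weights $1/((j+1)(j+2))$ and keep only the term $j=\lceil R_n^*\rceil$. \qed

\paradot{Notes}
If $q_n$ is the point mass on $1^{n-1}2$, then (i) gives $R_N^*\ge\ln N$. So bounded regret is impossible in general, which answers a question in \cite[Sec.~7]{Hut14}. This estimator simply announces its horizon. By (i), $V_N$ counts how many horizons an observer can recognize at the moment they are reached. We now count them for estimators that were not built to announce anything.

\section{Examples}\label{sec:ex}

Let $n_i$ be the count of symbol $i$ in $x\in\X^n$, and let $m_r$ be the number of symbols with count $r\ge0$.

\paradot{Laplace}
The estimator $\Lap(x)=(d-1)!\prod_in_i!/(n+d-1)!$ makes the count vector uniform. It is already online, so $R_N^*=0$. The same holds for every Bayes mixture.

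\paradot{Ristad}
Let $m$ be the number of distinct symbols in $x$. The quadruple uniform estimator \cite{Ris95,Hut14} is
\[
 q_n(x)=\left(\binom n{n_1\,...\,n_d}\binom{n-1}{m-1}\binom dm\min\{n,d\}\right)^{-1}.
\]

\begin{theorem}[Quadruple uniform estimator]\label{thm:ristad}
For all $d\ge2$ and $2\le N\le\infty$, $R_N^*=\ln\ln\min\{N,d\}+O(1)$.
\end{theorem}

\paradot{Proof}
Let $J=\min\{N,d\}$. The normalizer is computed in \cite[Sec.~4]{Hut14}. For $1\le n<d$ it is $1+(2m-n-1)/(n+1)^2$, so $\delta_n\le1/(2n+2)$. For $n\ge d$ it is below 1 only on the event $m=d$. This event has probability $1/d$, and on it $\N=1-\frac{d(d-1)}{n(n+1)}$. Hence $\sum_{n\ge d}\delta_n\le1$. As $\delta_0=0$, we get $V_N\le2+\frac12\ln J$.

For the lower bound let $T=\{256^j\le J:j\ge1\}$ and $A_t=\{x\in\X^t:m\le t/2\}$. Then $q_t(A_t)=\frac12$ for $t\in T$. Under $q_n$, given that $x_{1:n}$ has $m$ distinct symbols, two fixed positions agree with probability
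\[
 m\binom n{m+1}\Big/\left(\binom{n-1}{m-1}\binom n2\right)=\frac{2(n-m)}{(m+1)(n-1)}\le\frac2m .
\]
A string in $A_t$ has at least $t/2$ agreeing pairs of positions. For $t<n\le J$, Markov's inequality therefore gives
$\bar q_n(A_t)\le\frac1n\sum_{m\le n}\min\{1,2t/m\}\le\sqrt{8t/n}$.
The strings in $\bigcup_{t\in T}A_t$ that have no proper prefix in this union form a prefix-free set. So, for any times $T$ up to $N$ and any sets $A_t\subseteq\X^t$,
\begin{equation}\label{eq:pack}
 V_N\ \ge\ \sum_{n\in T}\Big(q_n(A_n)-\sum_{t\in T,\,t<n}\bar q_n(A_t)\Big).
\end{equation}
In our case each summand is at least $\frac12-\frac{\sqrt8}{15}>\frac14$. Together with $V_N\ge1$ this gives $V_N\ge c\ln J$. \qed

\paradot{Good-Turing}
The \emph{profile} of $x$ is the multiset of its $d$ counts. The number of profiles is $p_d(n)$, the number of partitions of $n$ into at most $d$ parts. The triple uniform estimator draws a profile uniformly, and then a string with that profile uniformly:
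\begin{equation}\label{eq:gt}
 q_n(x)=\frac{w(x)}{n!\,d!\,p_d(n)},\qquad w(x):=G(x)\prod_in_i!,\qquad G(x):=\prod_{r\ge0}m_r!.
\end{equation}
In \cite{Hut14} the unrestricted partition number $p(n)$ stands in place of $p_d(n)$. The two agree for $n\le d$. For $n>d$ we need $p_d(n)$ to get total mass 1. Our upper bounds hold a fortiori for the version with $p(n)$.

The uniform mixture over lengths gives $R_N^*\le\ln N$, and Laplace's rule gives $R_N^*\le\ln d!$. Neither is optimal.

\begin{theorem}[Triple uniform estimator]\label{thm:gt}
For all $d\ge2$ and $1\le N\le\infty$,
\[
 R_N^*\ =\ O(1)+\begin{cases}
 \frac34\ln N&\text{if }N\le d^2,\\
 \frac12\ln N+\frac12\ln d&\text{if }d^2\le N\le d^3/\ln d,\\
 2\ln d-\frac12\ln\ln d&\text{if }N\ge d^3/\ln d.
 \end{cases}
\]
\end{theorem}

So no smoothing of the Good-Turing rule, however elaborate, has regret bounded uniformly in the alphabet. On the other hand, for each $d$ one predictor stays within $2\ln d+O(1)$ of the offline estimator on all strings of all lengths. For large alphabets the residual mixture is optimal up to $o(1)$:

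\begin{theorem}[Exact constant for large alphabets]\label{thm:const}
As $N\to\infty$ with $d>N$, the estimator \eqref{eq:gt} satisfies
\[
 V_N\ \sim\ \sum_{n<N}\delta_n\ \sim\ \frac{8\sqrt{\zeta(3)-1}}{3\sqrt{2\pi}\,\zeta(2)^{3/4}}\,N^{3/4}\ =\ (0.329...)\,N^{3/4}.
\]
\end{theorem}

Here is the idea behind both theorems. Put
\[
 \ell=\ell_n:=\lfloor\min\{d,\sqrt n\}\rfloor,\qquad v=v_n:=\ell_n^3/n .
\]
A typical profile has about $\ell$ counts of order $n/\ell$, and there are about $v$ ties among them. The factor $G$ rewards ties, but only those present exactly at the horizon. Going back $k\le\ell$ steps undoes a fraction of about $k/\ell$ of them. This exceeds the random fluctuation $\sqrt v$ once $k\gg\sqrt{n/\ell}$. Thus about $\sqrt{N\ell_N}$ horizons up to $N$ can be told apart. The growth stops near $v=\ln d$, where earlier chance ties begin to imitate the signal.

\section{Regret Proofs}\label{sec:proofs}

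From now on $q_n$ is given by \eqref{eq:gt}. Theorem~\ref{thm:gt} says that $V_N\asymp\min\{\sqrt{N\ell_N},\,d^2/\sqrt{\ln d}\}$. By Theorem~\ref{thm:gen}(i) we may assume $N<\infty$. We prove the two upper bounds first.

\paradot{A telescoping variance}
Appending a symbol of count $r$ multiplies $w$ by $(r+1)(m_{r+1}+1)/m_r$. Hence, for $x\in\X^n$,
\begin{equation}\label{eq:W}
 W(x):=\sum_a\frac{w(xa)}{w(x)}=\sum_{r\ge1}r(m_r+1)[m_{r-1}>0]\ \le\ 3n+1 .
\end{equation}
We have $\N=W/\kappa_n$, where $\kappa_n:=\E_nW=(n+1)p_d(n+1)/p_d(n)\ge n+1$. Deleting one occurrence of a symbol of count $r$ changes $W$ by
\begin{equation}\label{eq:Delta}
\begin{split}
 \Delta_r={}&(r-1)[m_{r-2}>0]-r[m_{r-1}>0]+rm_r[m_{r-1}=0]\\
 &-(r+1)(m_{r+1}+1)[m_r=1],
\end{split}
\end{equation}
where $m_{-1}:=0$. Given the profile, the last symbol has count $r$ with probability $rm_r/n$. So the mean change on deleting it is $\bar\Delta:=\frac1n\sum_rrm_r\Delta_r$. Since $\E_{n+1}W(x_{1:n})=\E_n(\N W)=\kappa_n(1+\sigma_n^2)$, we obtain
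\begin{equation}\label{eq:var}
 \kappa_n\sigma_n^2=\kappa_{n+1}-\kappa_n+\E_{n+1}\bar\Delta .
\end{equation}

\begin{lemma}[Few ties]\label{lem:ties}
For $n\ge1$ and $K\ge2$,
\[
 \E_n\bar\Delta\le C\ell_n\qquad\text{and}\qquad\sum_rr^2\,\E_n\big(m_r[m_r\ge K]\big)\le Cn\ell_n/K .
\]
\end{lemma}

\paradot{Proof}
The profile contains a given multiset of $k$ counts with sum $s$ with probability $P(k,s):=p_{d-k}(n-s)/p_d(n)$. We claim that
\begin{equation}\label{eq:ties}
 \sum_{k=K}^d\sum_{r\ge1}kr^2\big(P(k,kr)+P(k,kr-2)\big)\le Cn\ell_n/K .
\end{equation}
For $k=d$ there are at most two nonzero terms. Each is at most $(n+2)^2/(d\,p_d(n))\le Cn/K$, because $p_d(n)\ge n/2$.

For $k<d$ both probabilities are at most $f(kr-2)$, where $f:=P(2,\cdot)$ is nonincreasing and finitely supported. For every nonnegative $f$ with these two properties,
\[
 \sum_{k\ge K}\sum_{r\ge1}kr^2f(kr-2)\le\frac CK\sum_{s\ge0}(s+1)^2f(s).
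\]
Indeed, it suffices to take $f(s)=[s\le S]$, and then the left side is at most $(S+2)^3\sum_{k\ge K}k^{-2}$. A profile has at most $\min\{d,\sqrt{2n}+1\}$ distinct values, and they sum to at most $n$. Therefore
\[
 \sum_ss\lceil s/2\rceil f(s)=\E_n\sum_{0\le a<b}(a+b)[m_a>0][m_b>0]\le Cn\ell_n ,
\]
which proves \eqref{eq:ties}.

The second assertion follows from $q_n(m_r\ge k)=P(k,kr)$. For the first, \eqref{eq:Delta} gives $m_r\Delta_r\le rm_r[m_{r-2}>0]+4r\binom{m_r}2$. Now apply \eqref{eq:ties} with $K=2$, using
\[
 \E_n\big(m_r[m_{r-2}>0]\big)\le\sum_{k=2}^dP(k,kr-2),\qquad
 \E_n\binom{m_r}2=\sum_{k=2}^d(k-1)P(k,kr).
\]
\qed

\paradot{Upper bound $\sqrt{N\ell_N}$}
Summing \eqref{eq:var} gives $\sum_{n<M}(n+1)\sigma_n^2\le CM\ell_M$. By Cauchy--Schwarz, $\sum_{M/2\le n<M}\sigma_n\le C\sqrt{M\ell_M}$. We have $\sigma_0=0$, so summing over the powers of two $M\le2N$ yields
\begin{equation}\label{eq:up}
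 V_N\le1+\sum_{n<N}\sigma_n\le C\sqrt{N\ell_N}.
\end{equation}

\paradot{Upper bound $d^2/\sqrt{\ln d}$}
Let $N_0=\lceil20d^3/\ln d\rceil\ge2d^{8/3}$, and consider a prefix-free set in Theorem~\ref{thm:gen}(i). By \eqref{eq:up}, its strings of length at most $N_0$ contribute at most $Cd^2/\sqrt{\ln d}$.

On $\X^n$, $q_n$ is proportional to $G\cdot\Lap$. As $G\ge1$, we have $q_n\le G\cdot\Lap$. The $\Lap$-mass of a prefix-free set is at most 1. So by H\"older's inequality the longer strings contribute at most
\begin{equation}\label{eq:holder}
 2+\Big(\sum_{n>N_0}F_n\Big)^{3/5},\qquad F_n:=\sum_{x\in\X^n:\,G(x)>2}\Lap(x)\,G(x)^{5/3}.
\end{equation}
Partition $\X$ into blocks of symbols with equal counts. Then $G$ is the product of the factorials of the block sizes, and $G>2$ implies that there are $d-j$ blocks with $j\ge2$. A count vector that is constant on $d-j$ given blocks is determined by the block totals. So these vectors have Laplace probability at most $\binom{n+d-j-1}{d-j-1}/\binom{n+d-1}{d-1}\le(d/n)^j$. Put $a_s=s!^{5/3}(d/N_0)^{s-1}$. Summing over all set partitions $\Pi$ of $\X$, we get for $n>N_0$
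\[
 F_n\le\frac{N_0^2}{n^2}\sum_\Pi\prod_{B\in\Pi}a_{|B|}
 \le\frac{N_0^2}{n^2}\prod_{B\subseteq\X,\,|B|\ge2}(1+a_{|B|})
 \le\frac{N_0^2}{n^2}\exp\sum_{s=2}^d\binom dsa_s .
\]
From $s!\le2d^{s-2}$ we get $\binom dsa_s\le(2d^3/N_0)(d^{8/3}/N_0)^{s-2}$. So the exponent is at most $4d^3/N_0\le\frac15\ln d$. Thus \eqref{eq:holder} is at most $2+(N_0d^{1/5})^{3/5}\le Cd^{48/25}\le Cd^2/\sqrt{\ln d}$.

\paradot{Ties as coins}
We turn to the lower bound. Fix an integer $L\ge200$. Call an integer $r\ge L$ an \emph{active site} of a profile if
\begin{itemize}
\item[(a)] exactly two counts lie in $(r-L,r+2]$, and they are either $r,r$ (the site is \emph{tied}) or $r-1,r+1$ (the site is \emph{split}); and
\item[(b)] $m_{r-D}\le D^3$ for all $L\le D\le r/2$.
\end{itemize}
Flipping a site between tied and split preserves the length $t$. So under $q_t$ an active site is a fair coin. Under a later horizon the coin is biased, whatever the rest of the profile is.

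\begin{lemma}[Later horizons prefer split sites]\label{lem:switch}
Let $\mu$ be a profile of length $t$ with a tied active site $r$, and let $\mu'$ arise by splitting it. If $k\ge1$ and $n=t+k\le r^4$, then the probabilities of these profiles satisfy
\[
 \bar q_n(\mu')\ge\big(1+\tfrac1{50}\min\{1,kr/n\}\big)\,\bar q_n(\mu).
\]
\end{lemma}

\paradot{Proof}
Choose $x$ with profile $\mu$ and $n_1=n_2=r$. Choose $x'$ with $n_1=r-1$, $n_2=r+1$ and the same other counts. Then $G(x)=2G(x')$. There are $t!\,d!/w(x)$ strings with profile $\mu$. So it suffices to compare $H(x')$ with $H(x)$, where
\[
 H(x):=\sum_{y\in\X^k}w(xy)/w(x).
\]
Let $u$ be the number of 1s and 2s in $y$. Let $e_a$ be the number of symbols other than 1 and 2 with count $a$ in $xy$. Call $y$ \emph{quiet} if $e_r=e_{r+1}=e_{r+2}=0$. We distinguish three types of $y$:
\begin{itemize}
\item type 0: $y$ is quiet and $u=0$;
\item type 1: $y$ is quiet and $u\in\{1,2\}$, or else $u\ge3$;
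\item type 2: $y$ is not quiet and $u\le2$.
\end{itemize}
Write $H(x)=h_0+h_1+h_2$ accordingly.

\emph{Step 1: $H(x')\ge h_0+1.1h_1$.}
Group together the strings $y$ that become equal when 1 and 2 are identified. Within a group, $u$ and all $e_a$ are constant. Up to a common factor, a group contributes
\[
 \frac12\sum_{a+b=2r+u}\binom ar\binom br\Gamma(a,b)\qquad\text{and}\qquad
 \sum_{a+b=2r+u}\binom a{r-1}\binom b{r+1}\Gamma(a,b)
\]
to $H(x)$ and $H(x')$ respectively. Here $\Gamma(a,b)=(e_a+1)(e_b+1+[a=b])$ is symmetric.

The second sum is at least $\binom{2r+u+1}u$ by Vandermonde's identity. For $u=0,1,2$ this equals $1$, $2(r+1)$ and $(r+1)(2r+3)$. For a quiet group the first expression equals $1$, $r+1$ and $(r+1)(3r+4)/2$. So the ratios are at least $1$, $2$ and $\frac43$.

For $u\ge3$, symmetrize the second sum in $a$ and $b$. The terms with $(a,b)=(r+j,r+j')$ and $j,j'\ge0$ then have ratio
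\[
 \frac r{r+1}\Big(\frac{j'}{j+1}+\frac j{j'+1}\Big)\ge\frac r{r+1}\cdot\frac{2u}{u+2}\ge1.1 .
\]

\emph{Step 2: $h_2\le h_1/100$.}
Let $y$ have type 2. Consider the symbols other than 1 and 2 whose count in $xy$ lies in $[r,r+2]$. Among them choose a symbol $i$ with the least count in $x$, say $r-D$. By (a), $D\ge L$. There are at most $D^4$ such symbols: use (b) if $D\le r/2$, and $n/r\le r^3\le8D^3$ otherwise.

The symbol $i$ occurs between $D$ and $D+2$ times in $y$. Replace each occurrence by 1 or 2. This yields at least $2^D$ strings $y^*$, all of type 1.

The product $\prod_jn_j!$ does not decrease under this replacement. The removed factors have mean at most $r+1$, and the equally many new factors are at least $r+1$. To follow $G$, remove the three symbols $1,2,i$ from the profile. This divides $G$ by at most $(2D^4)^3$. Putting them back with their new counts multiplies it by at least $m_{r-D}(xy^*)$. Averaging over $y^*$,
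\[
 w(xy)\le8D^{12}2^{-D}\sum_{y^*}\frac{w(xy^*)}{m_{r-D}(xy^*)} .
\]
Given $y^*$, the string $y$ is determined by three choices. There are at most 5 values of $D$, since $y^*$ has between $D$ and $D+4$ entries in $\{1,2\}$. There are at most $m_{r-D}(xy^*)$ choices of $i$. There are at most $(D+5)^2$ choices for the at most two entries in $\{1,2\}$ that were already present in $y$. Hence
$h_2\le h_1\max_{D\ge200}40D^{12}(D+5)^22^{-D}\le h_1/100$.

\emph{Step 3: $h_1+h_2\ge\frac{kr}{3n}h_0$.}
Let $\Sigma$ be the sum of $w(xz)/w(x)$ over all $z\in\{3,...,d\}^{k-1}$ with $m_r(xz)=2$. Every $y$ of type 0 extends such a $z$, so $h_0\le3n\Sigma$ by \eqref{eq:W}. There are $2k$ ways to insert a 1 or a 2 into $z$, and each multiplies $w$ by at least $r/2$. The resulting strings are all distinct and have $u=1$. So $h_1+h_2\ge kr\Sigma$.

Together the three steps give
\[
 H(x')-H(x)\ge0.1h_1-h_2\ge0.08(h_1+h_2)\ge0.02\min\{1,kr/n\}\,H(x).
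\]
\qed

\begin{lemma}[Many active sites]\label{lem:active}
For every $\eta>0$ there are $L\ge200$ and $c,C>0$, depending only on $\eta$, with the following property. If $v_t\ge C\ln(t+1)$, then with $q_t$-probability at least $1-\eta$ there are at least $cv_t$ active sites $r\ge r_0:=t/(700\ell_t)$.
\end{lemma}

\paradot{Proof}
Write $\ell=\ell_t$ and $v=v_t$. Since $\sqrt t\ge\ell\ge v$, we may assume that $\ell$ and $r_0$ are large in terms of $L$. Constants inside this proof are absolute.

Order the counts as $\lambda_1\ge...\ge\lambda_d$, put $\lambda_{d+1}=0$, and let $g_i=\lambda_i-\lambda_{i+1}$. We use Fristedt's conditioning device \cite{Fri93}. Under $\PP$ let $g_1,...,g_d$ be independent with $\PP(g_i\ge j)=e^{-\beta ij}$. Conditioned on $S:=\sum_iig_i=t$, the profile is uniform. Choose $\beta$ so that $S$ has mean $t$. Then
\[
 \beta t=\sum_{i\le d}\frac{\beta i}{e^{\beta i}-1}\le\min\{d,\zeta(2)/\beta\}.
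\]
Hence $\beta\le3\ell/t$ and $\beta\ell\le3$. The terms $i\le\ell$ now give $\beta\ge\ell/(7t)$.

\emph{The cost of conditioning.}
We show that $\PP(S=t)\ge1/t$ for large $\ell$. For $j=2,3$ the $j$th moment of $ig_i$ is at most $C\beta^{-j}e^{-\beta i/2}$, and $\sum_{i\le d}e^{-\beta i/2}\le C\ell$. For $i\le\ell$ the variance of $ig_i$ is at least $c\beta^{-2}$. So $S$ has variance $\omega^2\asymp\ell/\beta^2$. By Lyapunov's theorem, $(S-t)/\omega$ is asymptotically standard normal along any sequence with $\ell\to\infty$.

The characteristic function $\varphi$ of $S$ satisfies
\[
 |\varphi(\theta)|^{-2}=\prod_{i\le d}\Big(1+\frac{\sin^2(i\theta/2)}{\sinh^2(\beta i/2)}\Big)
 \ge\prod_{i\le\ell}\Big(1+\frac{\sin^2(i\theta/2)}{(\beta i)^2}\Big).
\]
For $|\theta|\le\pi/\ell$ this gives $|\varphi|\le(1+\theta^2/(\pi\beta)^2)^{-\ell/2}\le(1+c\omega^2\theta^2)^{-1}$. For $\pi/\ell\le|\theta|\le\pi$ the Dirichlet kernel formula gives $\sum_{i\le\ell}\sin^2(i\theta/2)\ge\ell/4$. As $1+as\ge(1+a)^s$ for $s\in[0,1]$, in this range
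\[
 |\varphi|\le(1+(\beta\ell)^{-2})^{-\ell/8}\le C\beta\ell e^{-c\ell}=o(1/\omega).
\]
Fourier inversion and dominated convergence yield $\omega\PP(S=t)\to1/\sqrt{2\pi}$. Since $\omega\le Ct/\sqrt\ell$, the claim follows.

\emph{Condition (a).}
Each $g_i$ with $\ell/2\le i\le\ell$ is at least $1/(\beta\ell)$ with $\PP$-probability at least $e^{-4}$. By Chernoff's bound, $\lambda_{\lceil\ell/2\rceil}\ge e^{-4}/(4\beta)\ge r_0$ except with probability $e^{-c\ell}$.

For the multiples $i$ of 3 in $[\ell/(2L),\ell/L]$, consider the events $\{g_{i-1}\ge3,\ g_i=0,\ g_{i+1}\ge L\}$. They are independent, and each has probability at least $c\beta\ell/L$. So, for an absolute $c_1>0$, at least $2c_1v/L^2$ of them occur except with probability $e^{-cv/L^2}$. They give distinct sites $r=\lambda_i\ge r_0$ that satisfy (a). Under $q_t$ the total failure probability is at most $t(e^{-c\ell}+e^{-cv/L^2})$.

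\emph{Condition (b).}
If $r\ge r_0$ violates (b), then some $s\ge r_0/2$ has $m_s>(r-s)^3\ge L^3$. Each such $s$ accounts for at most $m_s$ sites $r$. By Lemma~\ref{lem:ties}, the $q_t$-expected number of violating sites is at most $Ct\ell/(r_0^2L^3)\le Cv/L^3$. It exceeds $c_1v/L^2$ with probability at most $C/L$.

Choose $L$ to make this at most $\eta/2$. Then choose the constant in the hypothesis to make the failure probability for (a) at most $\eta/2$. \qed

\begin{lemma}[The data reveal the horizon]\label{lem:test}
For every $\eta>0$ there are $c,C>0$, depending only on $\eta$, with the following property. If $v_t\ge C\ln(t+1)$, then some $A_t\subseteq\X^t$ has $q_t(A_t)\ge1-\eta$ and
\[
 \bar q_{t+k}(A_t)\le C\exp\big(-cv_t\min\{1,k/\ell_t\}^2\big)\qquad\text{for }t<t+k\le t^{3/2}.
\]
\end{lemma}

\paradot{Proof}
Apply Lemma~\ref{lem:active} with $\eta/2$, and consider only sites $r\ge r_0$. With $q_t$-probability at least $1-\eta/2$, some residue class modulo $L+2$ contains at least $b:=\lceil cv_t/(L+2)\rceil$ active sites. Let $A_t$ be the event that in some such class at least $b/2-a\sqrt b$ of the lowest $b$ active sites are tied. The constant $a$ is chosen below.

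Fix a class. Flipping one of its active sites does not change which of its sites are active. Indeed, the windows in (a) are disjoint, and the altered multiplicities are at most 2 before and after, so (b) is unaffected. Hence the profiles with at least $b$ active sites in this class fall into disjoint cubes $\{\text{tied},\text{split}\}^b$.

Under $q_t$ each cube is uniform. Hoeffding's inequality gives $q_t(A_t)\ge1-\eta/2-(L+2)e^{-2a^2}$, which is at least $1-\eta$ for suitable $a$.

We may assume $t$ large, so that $t^{3/2}\le r_0^4$. Put
\[
 \gamma=\tfrac1{50}\min\{1,kr_0/(t+k)\}\ge c\min\{1,k/\ell_t\}.
\]
Under $\bar q_{t+k}$, condition on the cube and on all but one of its coordinates. By Lemma~\ref{lem:switch}, the remaining coordinate is tied with probability at most $1/(2+\gamma)\le\frac12-\frac\gamma6$. The Azuma--Hoeffding inequality and a union bound over the classes give
\[
 \bar q_{t+k}(A_t)\le(L+2)\exp\big(-2(\gamma\sqrt b/6-a)_+^2\big)\le(L+2)\exp(2a^2-\gamma^2b/36).
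\]
\qed

\paradot{Lower bound in Theorem~\ref{thm:gt}}
Suppose first that $v_N\ge C_1\ln(N+1)$ for a large constant $C_1$. For $t\in[N/2,N]$ we have $\ell_t\asymp\ell_N$ and $v_t\asymp v_N$, so Lemma~\ref{lem:test} applies with $\eta=\frac14$. Let
\[
 h=\lceil K\ell_N/\sqrt{v_N}\rceil=\lceil K\sqrt{N/\ell_N}\rceil,\qquad
 T=\{N,N-h,N-2h,...\}\cap[N/2,N].
\]
If the constants $K$ and $C_1$ are large enough, then for each $n\in T$
\[
 \sum_{t\in T,\,t<n}\bar q_n(A_t)\le C\sum_{j\ge1}e^{-cK^2j^2}+CNe^{-cv_N}\le\tfrac14 .
\]
By \eqref{eq:pack}, $V_N\ge|T|/2\ge N/(4h)\ge c\sqrt{N\ell_N}$.

In general let $N'=\min\{N,\lfloor d^3/(4C_1\ln d)\rfloor\}$, and suppose that $\min\{N,d\}$ exceeds a large constant. If $\ell_{N'}=d$, then $v_{N'}\ge4C_1\ln d$. Otherwise $v_{N'}\ge\sqrt{N'}/8$. In both cases $v_{N'}\ge C_1\ln(N'+1)$, so
\[
 V_N\ge V_{N'}\ge c\min\{N^{3/4},\sqrt{Nd},d^2/\sqrt{\ln d}\}.
\]
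If $\min\{N,d\}$ is bounded, then so is the last minimum, and $V_N\ge1$ suffices. This completes the proof of Theorem~\ref{thm:gt}. \qed

\section{Open Problems}\label{sec:open}

Theorem~\ref{thm:const} identifies the additive constant only for $d>N$. It remains to find it across the two transitions $N\asymp d^2$ and $N\asymp d^3/\ln d$. For a predictor that is not told $N$, Theorems~\ref{thm:gen}(iii) and~\ref{thm:gt} give $R_n\le\frac34\ln n+2\ln\ln n+O(1)$ for $n\ge2$, uniformly in $d$. We have not determined the best coefficient of $\ln\ln n$.

The residual mixture needs only a first moment of $\N$ for its analysis. It turned out to be optimal within a constant for Ristad's estimator, and for the triple uniform estimator up to $N=d^3/\ln d$.

\begin{open}[When are residuals optimal?]
Find conditions on $(q_n)$, checkable from the normalizer, under which $R_N^*=\ln(1+\sum_{n<N}\delta_n)+O(1)$.
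\end{open}

\appendix
\section{Proof of Theorem~\ref{thm:const}}\label{app:const}

Here $n\le N<d$, so $p_d(n)=p(n)$ and $m_0>0$. We use two classical facts.
\begin{itemize}
\item The expansion in \cite{HR18} gives $p(n+1)/p(n)=1+\pi/\sqrt{6n}+O(1/n)$. Hence $\kappa_n\sim n$ and $\kappa_{n+1}-\kappa_n=O(1)$.
\item Let $m_1,m_2,...$ be independent with $\PP(m_r\ge j)=e^{-\beta rj}$, where $\beta=\sqrt{\zeta(2)/n}$. The event $\sum_rrm_r=n$ has probability $\asymp n^{-3/4}$, and conditioning on it gives a uniform partition of $n$ \cite{Fri93}.
\end{itemize}
Put $\alpha^2:=4(\zeta(3)-1)/\zeta(2)^{3/2}$. The constant in the theorem is $4\alpha/(3\sqrt{2\pi})$.

\paradot{Typical profiles}
Let $B=\sqrt n\ln^2n$. We claim that, except with $q_n$-probability smaller than every power of $1/n$,
\begin{equation}\label{eq:typ}
 \max_rrm_r\le B\qquad\text{and}\qquad\bar\Delta=(\alpha^2+o(1))\sqrt n .
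\end{equation}
It suffices to show this under $\PP$, reading $[m_0>0]$ as 1. The first part is a union bound.

For the second, let $z=e^{-\beta r}$. By \eqref{eq:Delta}, each of the four terms of $rm_r\Delta_r$ has absolute mean at most $2r^2z/(1-z)$. For $\beta r$ in a compact subset of $(0,\infty)$, the means of the first two terms cancel to leading order. The other two give
\[
 r^2\Big(\frac{z(1+z)}{1-z}-z+o(1)\Big)=r^2\Big(\frac{2z^2}{1-z}+o(1)\Big).
\]
By dominated convergence, the mean of $\bar\Delta$ is asymptotic to
\[
 \frac1{n\beta^3}\int_0^\infty\frac{2u^2e^{-2u}}{1-e^{-u}}\,du=\alpha^2\sqrt n .
\]
Now condition on $\max_rrm_r\le B$. This changes the mean negligibly, since $\bar\Delta$ has a polynomially bounded second moment. It makes $\bar\Delta$ a function of $\lfloor B\rfloor$ independent variables, each with influence $O(B^2/n)$. By the bounded differences inequality, a deviation of $n^{1/3}$ has probability at most $\exp(-n^{1/6-o(1)})$. This proves \eqref{eq:typ}.

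For profiles satisfying \eqref{eq:typ}, a deletion changes $W$ by $O(B)$. For all profiles it changes $W$ by $O(n)$, so the exceptional ones are negligible below.

\paradot{Asymptotics of $\sum_n\delta_n$}
Let $Y_n=(W(x_{1:n})-\kappa_n)/N^{3/4}$, so that $\N-1=N^{3/4}Y_n/\kappa_n$. By \eqref{eq:var} and Lemma~\ref{lem:ties}, $\E_nY_n^2\le C$. We use Stein's characterization of the normal law \cite{Ste86}, averaged over $n$.

Let $f(y)=e^{\mathrm iuy}$ for a fixed real $u$. Since $\E_n(\N f(Y_n))=\E_{n+1}f(Y_n)$,
\[
 \frac{N^{3/4}}{\kappa_n}\E_n\big(Y_nf(Y_n)\big)
 =\E_{n+1}\big(f(Y_n)-f(Y_{n+1})\big)+\big(\E_{n+1}f(Y_{n+1})-\E_nf(Y_n)\big).
\]
Let $I\subseteq[0,N)$ be an interval of $\lceil\sqrt N\rceil$ integers on which $n/N\to\theta\in(0,1]$. Expand the first term on the right to second order and condition on the profile of $x_{1:n+1}$. By \eqref{eq:typ}, this term equals
\[
 N^{-1/4}\big(\alpha^2\sqrt\theta\,\E_{n+1}f'(Y_{n+1})+o(1)\big),
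\]
the Taylor remainder being $O(B^2/N^{3/2})$. The second term telescopes, so its average over $I$ is $O(N^{-1/2})$.

Let $Y$ have the law of $Y_n$ under $q_n$, with $n$ uniform in $I$. We have shown that
\[
 \E(Yf(Y))=\alpha^2\theta^{3/2}\,\E f'(Y)+o(1).
\]
As $\E Y^2\le C$, every subsequential limit of $Y$ has a characteristic function with $\varphi'(u)=-\alpha^2\theta^{3/2}u\varphi(u)$. So $Y$ converges to a centered normal law, and $\E|Y|\to\alpha\theta^{3/4}\sqrt{2/\pi}$.

Thus the average of $\delta_n$ over $I$ is asymptotic to $\alpha(\theta N)^{-1/4}/\sqrt{2\pi}$. This holds along every such sequence of intervals, hence uniformly for $I\subseteq[\eta N,N)$ with fixed $\eta>0$. By \eqref{eq:up}, the times $n<\eta N$ contribute $O((\eta N)^{3/4})$. Summing over intervals and letting $\eta\to0$ gives
\[
 \sum_{n<N}\delta_n\sim\frac{4\alpha}{3\sqrt{2\pi}}N^{3/4}.
\]
By Theorem~\ref{thm:gen}(ii), it remains to bound $V_N$ from below.

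\paradot{The recent past}
Fix $\eta\in(0,1)$ and let $\eta N\le n<N$. From here on, $o()$ and $O()$ may depend on $\eta$. We claim that, uniformly in $n$,
\begin{equation}\label{eq:past}
 q_n\big(Y_{n-k}\ge Y_n-\eta\ \text{ for all }k\le N^{1/3}\big)\to1 .
\end{equation}
Condition on a count vector satisfying \eqref{eq:typ}. The last $\lfloor N^{1/3}\rfloor$ symbols are then a sample without replacement. Let $r_j$ be the count in $x_{1:n}$ of the symbol $x_{n+1-j}$.

Some symbol is sampled four times with probability $O(N^{4/3}(B/n)^3)=o(1)$. Assume this does not happen. Then no count drops by more than 3, so all intermediate profiles have $\max_rrm_r\le4B$, and each deletion changes $W$ by $O(B)$. Moreover, the $j$th deletion changes $W$ by exactly $\Delta_{r_j}$, evaluated at the original profile, unless $|r_j-r_{j'}|\le4$ for some $j'<j$.

A given pair $j,j'$ is that close with probability at most $9B/(n-1)$. So these exceptions cause an expected total error of $O(N^{2/3}B^2/n)=o(N^{3/4})$. Hoeffding's inequality also holds for sampling without replacement \cite{Hoe63}. It shows that, with probability $1-o(1)$, all partial sums $\sum_{j\le k}(\Delta_{r_j}-\bar\Delta)$ are $O(N^{1/6}B\ln N)=o(N^{3/4})$. Finally $\bar\Delta\ge0$ and $\kappa_n-\kappa_{n-k}=O(k)$. This proves \eqref{eq:past}.

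\paradot{A nearly optimal stopping rule}
Take the sets $A_t$ of Lemma~\ref{lem:test} for this $\eta$. Let $\tau$ be the first $t\ge\eta N$ with $x_{1:t}\in A_t$ and $Y_t\le0$, and let $\tau=N$ if there is no such $t<N$. The stopped strings form a prefix-free set. Also $q_{n+1}(\tau>n)=\E_n(\N[\tau>n])$. Hence Theorem~\ref{thm:gen}(i) gives
\[
 V_N\ge\sum_{n\le N}q_n(\tau=n)=1+\sum_{\eta N\le n<N}\E_n\big((\N-1)[\tau>n]\big).
\]
We compare each term with $\delta_n=\E_n((\N-1)[Y_n>0])$. The two indicators can differ only in the following four cases.
\begin{itemize}
\item $x_{1:n}\notin A_n$. This has probability at most $\eta$.
\item $x_{1:t}\in A_t$ for some $\eta N\le t\le n-N^{1/3}$. As $v_t\asymp\ell_t\asymp\sqrt t$, Lemma~\ref{lem:test} bounds this probability by $Ne^{-\Omega(N^{1/6})}=o(1)$.
\item The event in \eqref{eq:past} fails. This has probability $o(1)$.
\item $0<Y_n\le\eta$. Then $|\N-1|\le\eta N^{3/4}/\kappa_n$.
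\end{itemize}
By Cauchy--Schwarz, the $n$th term is at least $\delta_n-\sigma_n\sqrt{\eta+o(1)}-\eta N^{3/4}/(n+1)$. Summing and using \eqref{eq:up}, we get with an absolute constant $C$
\[
 V_N\ge\sum_{n<N}\delta_n-C\big(\eta^{3/4}+\sqrt\eta+\eta\ln(1/\eta)+o(1)\big)N^{3/4}.
\]
Let $N\to\infty$ and then $\eta\to0$. \qed

\section{List of Notation}

\begin{tabular}{ll}
$d$, $N$ & alphabet size, largest length considered\\
$q_n$, $\E_n$, $\tilde q$ & offline estimator, its expectation, online estimator\\
$\bar q_n$ & $q_n$ marginalized or extended to other lengths\\
$R_N^*$, $V_N$ & least regret up to length $N$, and its exponential\\
$\N$, $\sigma_n^2$ & normalizer $\bar q_{n+1}/q_n$, and its variance under $q_n$\\
$\delta_n$ & total variation distance of $q_n$ and $\bar q_{n+1}$ on $\X^n$\\
$n_i$, $m_r$ & count of symbol $i$, number of symbols with count $r$\\
$p_d(n)$ & number of partitions of $n$ into at most $d$ parts\\
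$w$, $G$ & triple uniform weight, and its factor $\prod_rm_r!$\\
$W$, $\kappa_n$ & one-step growth of $w$, and its mean\\
$\Delta_r$, $\bar\Delta$ & change of $W$ under a deletion, and its mean given the profile\\
$\ell_n$, $v_n$ & $\lfloor\min\{d,\sqrt n\}\rfloor$ and $\ell_n^3/n$
\end{tabular}

\end{document}
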